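# How Far SlimFL Converges: An Exact Critical Condition Number for Strongly Convex, Hard-Label Training over Unequal Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** SlimFL trains a slimmable neural network by superposition coding its segments and averaging each segment over the devices from which it was decoded. Its $O(1/t)$ guarantee allows any condition number $\kappa$, but places all devices at one distance from the server. This paper determines how far the guarantee extends to unequal distances. We keep the setting of the original analysis: smooth strongly convex losses, hard-label superposition training, one local step per round, and a reliable downlink. Every cell has a critical condition number $\kappa^*=(\Gamma+1)/(\Gamma-1)$, where $\Gamma^2-1$ is a conditional $\chi^2$-radius of the aggregation weights. Below $\kappa^*$, SlimFL converges to a unique rest point at rate $O(1/t)$. Above $\kappa^*$, it can fail almost surely for every deterministic non-summable learning-rate schedule, even when all devices share a minimizer. At or above $\kappa^*$, every server that uses only decoding sets and segment averages obeys an error lower bound that does not improve with the number of devices. Finally, under distinct decoding thresholds, training ratios that work in every cell must decay by a factor of order $\kappa^{-3/2}$ per width, and this order suffices for $\kappa\ge2$. The equal ratios recommended for two widths lose this property at $\kappa\approx7.88$.

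## I. Introduction

### A. Background and Motivation

Wireless federated learning (FL) must serve devices whose links differ widely in quality. Yun *et al.* [1] address this with SlimFL. Each device trains the nested widths of a slimmable neural network (SNN) by superposition training (ST) and uploads the segments by superposition coding (SC). With successive decoding (SD), a weak link delivers the left-half (LH) segment, and a strong link also delivers the right-half (RH) segment. Theorem 1 of [1] gives an $O(1/t)$ rate for smooth strongly convex losses, and Proposition 2 of [1] recommends equal ST ratios.

That analysis assumes equidistant devices. With unequal distances, the LH average represents most of the cell, while the RH average represents mainly the nearby devices. In vanilla FL with one local step, unequal links only reweight the objective, which is harmless if the devices share a minimizer. In SlimFL, different segments descend different objectives, and the combined update need not be a gradient. We find exactly how much of this mismatch SlimFL tolerates.

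### B. Contributions

All results concern the model of Secs. III and IV under the assumptions of Sec. V-A.

- We identify the critical condition number $\kappa^*$ for any number of widths, ST ratios, power allocation, and finite set of distances. SlimFL converges below $\kappa^*$ (**Theorem 1**). We construct instances on which it fails above $\kappa^*$ (**Theorem 2**).
- We prove a lower bound for every server that sees only decoding sets and segment averages (**Theorem 3**). At or above $\kappa^*$, it rules out a linear speedup in the number of devices.
- We bound $\kappa^*$ sharply in terms of the number of devices (**Proposition 1**).
- For distinct decoding thresholds, we determine how fast the ST ratios must decay to work in every cell. The cutoff is exact for two widths and tight in order for more (**Proposition 2**).

### C. Organization

Sec. II reviews earlier work. Secs. III and IV describe local training and aggregation. Sec. V presents the analysis, Sec. VI gives a small example, and Sec. VII concludes. The lemmas and theorems are proved in the appendices. Table I collects the notation.

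**Table I. Main notation**

| Symbol | Description |
|---|---|
| $K$, $S$ | Numbers of devices and widths |
| $[\theta]_j$, $\Xi_i\theta$ | Segment $j$ of $\theta$; model of width $i$ |
| $w_i$, $W_j$ | ST ratio; tail sum $\sum_{i\ge j}w_i$ |
| $\mathsf D_j$, $n_j$ | Devices whose segment $j$ is decoded; their mean number |
| $a_{jk}$ | Mean share of device $k$ in segment $j$ |
| $\Gamma$, $\kappa^*$ | Mismatch factor; critical condition number |

## II. Related Work

### A. Partial Aggregation and Unequal Participation

Averaging each parameter over the devices that supply it is also used in HeteroFL [2]. Zhou *et al.* [3] analyze general masks, assuming bounded gradients and a uniform bound on the error of the coordinate-wise average. Lang *et al.* [4] prove an $O(1/t)$ rate for layer-wise averaging when the delivered depth is identically distributed across devices. Their hypothesis plays the role of the equal distances in [1]. We impose none of these conditions.

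When whole models are uploaded, unequal participation biases FedAvg, and corrections are known [5], [6]. That bias vanishes when the devices share a minimizer, but the failure studied here persists. Charles and Rush [7] show that multiple local steps can make the server update non-conservative. Boudou *et al.* [8] show that non-affine aggregation destroys the monotonicity of convex gradients. Our update is linear in the gradients and uses one local step, and we obtain its exact threshold for each weight matrix.

### B. Analytical Tools

Treating a gradient as a linear term plus a bounded-gain perturbation is standard [9]. So is the principle that scaled small-gain tests are exact for nonnegative systems [10]. Lemma 1 applies this principle to nested masks and is proved directly. Without ST, $\ln\Gamma^2$ reduces to the classical order-2 Rényi radius, or Rényi capacity, of the weight matrix [11]. Our constructions use Wells' extension theorem [12], a non-convergence argument in the style of Pemantle [13], and Le Cam's two-point method [14].

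## III. SNN Model and Superposition Training

The parameter $\theta$ consists of $S\ge2$ segments $[\theta]_1,\dots,[\theta]_S$. The mask $\Xi_i$ keeps the first $i$ segments and sets the rest to zero. The ST ratios satisfy $w_i\ge0$, $\sum_iw_i=1$, and $w_S>0$. Device $k$ has a loss $F^k$ and trains on

$$G^k(\theta)=\sum_{i=1}^Sw_iF^k(\Xi_i\theta).$$

In round $t$ it computes $g^k_t=\nabla G^k(\theta_t)+\xi^k_t$, where $\xi^k_t$ is sampling noise. This is the hard-label form of ST, which the convergence analysis of [1] also substitutes for distillation. A *common minimizer* is a point that minimizes every $G^k$.

## IV. Global Aggregation at Unequal Distances

### A. Superposition Coding and Successive Decoding

Device $k$ lies at distance $d_k$, and the path-loss exponent is $\beta$. The fading gains are $\mathrm{Exp}(1)$ and independent across devices and rounds. As in [1], segment $j$ of device $k$ is decoded when its gain is at least $\tau_jd_k^\beta$, where

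$$\tau_j=\max_{l\le j}\frac{N_0}{P_l/u'-\sum_{l'>l}P_{l'}}.$$

Here $P_l$ is the power of segment $l$, $N_0$ is the noise power, $u'$ is the required signal-to-interference-plus-noise ratio, and the denominators are assumed positive. The success probability is $p_{jk}=\exp(-\tau_jd_k^\beta)$. Solving backward for the powers shows that any $0<\tau_1\le\dots\le\tau_S$ is realizable.

### B. Aggregation Rule

Let $\hat a_{jk}=1/|\mathsf D_j|$ if $k\in\mathsf D_j$, and $\hat a_{jk}=0$ otherwise. After one local step, averaging the decoded segments gives

$$[\theta_{t+1}]_j=[\theta_t]_j-\eta_t\sum_k\hat a_{jk}[g^k_t]_j.\tag{1}$$

A segment that nobody delivers is left unchanged. Every device then receives $\theta_{t+1}$. Define

$$\nu_j=\Pr(\mathsf D_j\ne\emptyset),\qquad a_{jk}=\frac{\mathbb E\hat a_{jk}}{\nu_j},\qquad n_j=\mathbb E|\mathsf D_j|,\qquad \Lambda_j=\nu_jW_j.$$

Each row of $(a_{jk})$ is a positive probability vector, and $1\ge\Lambda_1\ge\dots\ge\Lambda_S>0$.

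### C. Mismatch Factor

Throughout, $c=(i,k)$ ranges over width–device pairs with $w_i>0$. The share of pair $c$ in the update of segment $j$ is

$$b_{jc}=\mathbf 1\{i\ge j\}\,\frac{w_i}{W_j}\,a_{jk},\qquad\text{so that}\quad\sum_cb_{jc}=1.$$

For a positive probability vector $\pi=(\pi_c)$, let $V_j=\sum_{c:\,i\ge j}\pi_c$ and $C_j=\sum_cb_{jc}^2/\pi_c$. We define

$$\Gamma^2=\inf_\pi\max_jV_jC_j=1+\inf_\pi\max_j\chi^2\big(b_j\,\big\|\,\pi(\cdot\mid i\ge j)\big),\qquad\kappa^*=\frac{\Gamma+1}{\Gamma-1},\tag{2}$$

with $\kappa^*=\infty$ if $\Gamma=1$. The first expression also defines $\Gamma(b)$ for any nonnegative array with $b_{jc}=0$ for $j>i$. For positive weights $V_j$, we write $\|x\|_V^2=\sum_jV_j\|[x]_j\|^2$ and denote the associated inner product by $\langle\cdot,\cdot\rangle_V$.

## V. Convergence Analysis and Its Limits

### A. Assumptions

**Assumption 1 (Smoothness and strong convexity).** Every $F^k$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$.

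**Assumption 2 (Gradient noise).** Given the past, the $\xi^k_t$ are independent of one another and of the fading, have mean zero, and satisfy $\mathbb E\|\xi^k_t\|^2\le\sigma^2$.

We write

$$m=\frac{L+\mu}2,\qquad r=\frac{L-\mu}2,\qquad\rho=\frac rm,\qquad\mu_\Gamma=m-r\Gamma.$$

The conditions $\kappa<\kappa^*$, $\rho\Gamma<1$, and $\mu_\Gamma>0$ are equivalent.

### B. Convergence and Lower Bounds

The mean step of (1) on segment $j$ is $-\eta_t\Lambda_j[f(\theta_t)]_j$, where

$$[f(\theta)]_j=\frac1{W_j}\sum_ka_{jk}[\nabla G^k(\theta)]_j=\sum_cb_{jc}[\nabla F^k(\Xi_i\theta)]_j.\tag{3}$$

We use three lemmas, proved in Appendix A. The first shows that $\Gamma$ is the exact gain of the aggregation.

**Lemma 1 (Aggregation gain).** *Let $b$ be nonnegative with $b_{jc}=0$ for $j>i$. Given vectors $y_c$, define $z$ by $[z]_j=\sum_cb_{jc}[y_c]_j$.*

*(a) If $\|y_c\|\le\|\Xi_ix\|$ for all $c$, then $\|z\|_V^2\le(\max_jV_jC_j)\|x\|_V^2$ for every $\pi$.*

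*(b) If $b_{jc}>0$ whenever $j\le i$, the infimum in (2) is attained. Moreover, there are nonnegative $x,y_c\in\mathbb R^S$ with $\|x\|=1$, $\|y_c\|=\|\Xi_ix\|$, and $z=\Gamma(b)x$.*

*(c) $\Gamma(b)$ is nondecreasing, homogeneous of degree one, and lower semicontinuous in $b$. Merging devices, by adding their columns, does not increase it.*

*(d) If $b$ comes from a positive stochastic matrix $(a_{jk})$, then $\Gamma\ge1$, with equality exactly when the rows of $(a_{jk})$ coincide.*

In particular, $\kappa^*=\infty$ for equal distances, as in [1].

**Lemma 2 (Prescribed curvature).** *Let $R>0$, and let the $A_c$ be symmetric $S\times S$ matrices of operator norm at most one. Put $\theta^*=8R(1,\dots,1)\in\mathbb R^S$. There are losses satisfying Assumption 1 such that, for all $\|e\|\le R$,*

$$[\nabla G^k(\theta^*+e)]_j=mW_je_j-r\sum_{i\ge j}w_i[A_{(i,k)}\Xi_ie]_j.\tag{4}$$

*In particular, $\theta^*$ is a common minimizer.*

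**Lemma 3 (Random decoding sets).** *Let $\mathsf D$ contain each device independently. Put $N=|\mathsf D|$ and suppose $n=\mathbb EN>0$.*

*(a) $\mathbb E[1/N\mid N>0]\le2/n$.*

*(b) Let $|v_k|\le M$, let $X$ be the average of $v_k$ over $\mathsf D$ (zero if $\mathsf D$ is empty), and let $\bar X=\mathbb E[X\mid N>0]$. Then $\mathbb E[NX^2]\le3(38M^2+n\bar X^2)$.*

For the first theorem, fix a minimizing $\pi$ in (2) and set $U_j=V_j/\Lambda_j$. The theorems are proved in Appendices B–D.

**Theorem 1 (Convergence below $\kappa^*$).** *Suppose that Assumptions 1 and 2 hold and $\kappa<\kappa^*$. Then $f$ has a unique zero $\theta^\circ$. Choose*

$$\alpha=\mu_\Gamma\Lambda_S,\qquad t_0=\frac{4SL^2}{V_S\,\alpha\,\mu_\Gamma},\qquad\eta_t=\frac2{\alpha(t+t_0)}.$$

*Then $\Delta_t=\mathbb E\|\theta_t-\theta^\circ\|_U^2$ satisfies*

$$\Delta_{T+1}\le\frac{t_0^2\,\Delta_1}{(T+t_0)^2}+\frac{4B}{\alpha^2(T+t_0)},$$

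*where*

$$B=2\sigma^2\sum_j\frac{V_j}{W_jn_j}+2\sum_jU_j\,\mathbb E\Big\|\sum_k\hat a_{jk}[\nabla G^k(\theta^\circ)]_j\Big\|^2.$$

*If a common minimizer exists, it equals $\theta^\circ$ and the second sum vanishes. In all cases, $w_S^2/\Gamma^2\le V_j\le1$.*

**Theorem 2 (Failure above $\kappa^*$).** *Let $\kappa>\kappa^*$. For all $R,\sigma>0$, there is an instance on $\mathbb R^S$ that satisfies Assumptions 1 and 2, has a common minimizer $\theta^*$, and behaves as follows. For every initial point and every deterministic sequence $\eta_t>0$ with $\sum_t\eta_t=\infty$,*

$$\Pr\big(\|\theta_t-\theta^*\|>R\text{ for infinitely many }t\big)=1.$$

We next allow the server to replace (1) by any other rule. A *segment-averaging server* chooses each $\theta_t$ by an arbitrary, possibly randomized, function of the past. It then observes the sets $\mathsf D_j$ and the averages $\sum_k\hat a_{jk}[g^k_t]_j$. After $T$ rounds it outputs an estimate $\hat\theta$. This class includes server-side momentum, Adam, and arbitrary preconditioning.

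**Theorem 3 (Lower bound for segment-averaging servers).** *Let $\mu_+=\max\{\mu_\Gamma,0\}$. For all $T\ge1$ and $\sigma>0$, there are two instances on $\mathbb R^S$ satisfying Assumptions 1 and 2, each with its own common minimizer $\theta^*$, such that every segment-averaging server has, on at least one of them,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{\sigma^2}{48\,S\,T\,(38SL^2+n_1\mu_+^2)}.\tag{5}$$

*Suppose further that $\kappa\ge\kappa^*$ and that the weights $\hat a_{jk}$ are replaced by the constants $a_{jk}$. Then there are two noiseless instances whose common minimizers are any prescribed distance apart and whose observations coincide at every query.*

### C. Insights from the Analysis

*1) Tightness below the threshold.* Suppose that a common minimizer exists and $p_{jk}\ge p>0$ for all $j,k$. Theorem 1, together with $\Gamma^2\le S$ from Proposition 1 below, gives squared error $O(\sigma^2/(KT\mu_\Gamma^2))$ as $T\to\infty$. The constant depends only on $S$, $w_S$, and $p$. When $K\mu_\Gamma^2\ge38SL^2$, the bound (5) has the same order. Unequal links therefore replace $\mu$ by $\mu_\Gamma$, and no segment-averaging server avoids this loss.

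*2) Loss of linear speedup.* For $\kappa\ge\kappa^*$, the right side of (5) does not depend on $K$. This regime occurs in ordinary large cells. Let $\tau_1<\tau_S$, and place $K/2$ devices at each of two fixed distances $d\ne d'$. As $K\to\infty$, the shares of the two rings in segment $j$ become proportional to $(e^{-\tau_jd^\beta},e^{-\tau_jd'^\beta})$. These rows differ, so $\kappa^*$ stays bounded by Lemma 1(c) and (d).

*3) Where a correction must act.* Weighting each decoded gradient segment by $1/(Kp_{jk})$ gives an unbiased gradient of $\frac1K\sum_kG^k$ and removes the threshold. This is the usual inverse-probability correction [5], applied per segment. Theorem 3 shows that processing the unweighted averages afterward cannot recover the same speedup.

*4) Design principles.* The next two propositions describe how $\kappa^*$ depends on the size of the cell and on the ST ratios.

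**Proposition 1 (Worst cell with $K$ devices).** *Let $H_K=1+\frac13+\dots+\frac1{2K-1}$. Every cell satisfies $\Gamma^2\le\min\{S,H_K\}$. For $S=K$ and $w_S=1$, the supremum of $\Gamma^2$ over distances and power allocations equals $H_K$.*

*Proof.* For a positive probability vector $q$, the choice $\pi_{(i,k)}=w_iq_k$ gives $V_jC_j=\sum_ka_{jk}^2/q_k$. If $q$ is the average of the rows, then $a_{jk}\le Sq_k$, and so $\Gamma^2\le S$.

Order the devices by increasing distance. For $k<l$,

$$\mathbb E\hat a_{jk}-\mathbb E\hat a_{jl}=(p_{jk}-p_{jl})\,\mathbb E\frac1{1+|\mathsf D_j\setminus\{k,l\}|}\ge0.$$

Each row is therefore a mixture of uniform distributions on sets $\{1,\dots,n\}$. Let $h_k=1/(2k-1)$ and $q_k=h_k/H_K$. Each such uniform distribution gives $\sum_{k\le n}1/(n^2q_k)=H_K$. Convexity yields $\Gamma^2\le H_K$.

For sharpness, take $d_k^\beta=M^k$ and $\tau_j=M^{j-K-3/2}$. As $M\to\infty$, row $j$ tends to the uniform distribution on the first $K+1-j$ devices. Put $h_{K+1}=0$ and $\lambda_n=n^2(h_n^2-h_{n+1}^2)/H_K$. These numbers are nonnegative and sum to one. Since $w_S=1$, every $V_j$ equals one. For the limiting matrix and every $\pi$, the Cauchy–Schwarz (C-S) inequality gives

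$$\max_jC_j\ge\sum_n\lambda_n\sum_{k\le n}\frac1{n^2\pi_k}=\frac1{H_K}\sum_k\frac{h_k^2}{\pi_k}\ge H_K.$$

Lower semicontinuity completes the proof. ∎

The infimum of $\kappa^*$ over all designs is thus $7+4\sqrt3$ for two devices and about $5.34$ for ten. For large $K$ it is $1+(2\sqrt2+o(1))/\sqrt{\ln K}$.

**Proposition 2 (ST ratios that work in every cell).** *Fix $\kappa>1$ and thresholds $\tau_1<\dots<\tau_S$. Call $w$ safe if $\kappa<\kappa^*$ for every $K$ and all distances. Define*

$$\omega(\kappa)=\frac{4\sqrt\kappa}{(\kappa-1)(\sqrt\kappa-1)^2},$$

*which is asymptotic to $4\kappa^{-3/2}$ as $\kappa\to\infty$.*

*(a) If $w$ is safe, then $W_{j+1}\le\omega(\kappa)W_j$ for all $j<S$. In particular, $w_S\le\omega(\kappa)^{S-1}$.*

*(b) If $S=2$ and $w_2<\omega(\kappa)$, then $w$ is safe.*

*(c) If $\kappa\ge2$ and $W_{j+1}\le\kappa^{-3/2}W_j$ for all $j<S$, then $w$ is safe.*

*Proof.* Substituting $\rho=(\kappa-1)/(\kappa+1)$ gives

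$$\omega=\frac{1/\rho-1}{(1-\rho^2)^{-1/2}-1}.\tag{6}$$

(a) Suppose that $\vartheta=W_{j+1}/W_j>\omega$. Choose $0<\rho'<\rho$ so that $\vartheta$ still exceeds (6) evaluated at $\rho'$.

First let $(a_{jk})$ be the $S\times S$ identity matrix. Take $x_j=\sqrt{1-\rho'^2}$, $x_{j+1}=\rho'$, and all other entries zero. Let $y_{(i,k)}$ be $\|\Xi_ix\|$ times the $k$-th unit vector. In Lemma 1,

$$z_{j+1}=1=\frac{x_{j+1}}{\rho'},\qquad z_j=(1-\vartheta)x_j+\vartheta\ge\frac{x_j}{\rho'}.$$

Hence $\|z\|_V\ge\|x\|_V/\rho'$ for every $\pi$, and Lemma 1(a) gives $\Gamma\ge1/\rho'>1/\rho$.

We now approach the identity matrix by actual cells. For $g=1,\dots,S$, place $\lceil(e^2\tau_S/\tau_g)^M\rceil$ devices on a ring with $d^\beta=M/\tau_g$. Up to a factor of two, the mean number of devices on ring $g$ that deliver segment $l$ is

$$\exp\Big(M\Big[2+\ln\frac{\tau_S}{\tau_l}+\ln\frac{\tau_l}{\tau_g}-\frac{\tau_l}{\tau_g}\Big]\Big).$$

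The bracket is uniquely maximized at $g=l$, where it is at least one. Apply Chebyshev's inequality to ring $l$ and Markov's inequality to the other rings. The fraction of $\mathsf D_l$ lying on ring $l$ then tends to one in probability as $M\to\infty$. After the devices of each ring are merged, the weight matrix tends to the identity. By Lemma 1(c), $\rho\Gamma>1$ for large $M$, so $w$ is not safe.

For (b) and (c), suppose that some cell has $\rho\Gamma\ge1$. Take $x,y_c$ from Lemma 1(b), and put $\ell_i=\|\Xi_ix\|$ and $\ell_0=0$. Every entry of $y_c$ is at most $\ell_i$, so

$$x_j\le\rho\sum_{i\ge j}\frac{w_i}{W_j}\ell_i.\tag{7}$$

(b) For $j=2$, (7) gives $x_2\le\rho$, and hence $x_1\ge\sqrt{1-\rho^2}$. For $j=1$, it then gives $1/\rho\le1-w_2+w_2/\sqrt{1-\rho^2}$. By (6), $w_2\ge\omega$, a contradiction.

(c) Choose $j\ge1$ to maximize $\ell_j\kappa^{-j/2}$. Then $\ell_j>0$, and $\ell_i\le\kappa^{(i-j)/2}\ell_j$ for all $i$. In particular, $x_j^2=\ell_j^2-\ell_{j-1}^2\ge(1-1/\kappa)\ell_j^2$. Since $w_i/W_j\le\kappa^{-3(i-j)/2}$ for $i\ge j$, (7) implies

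$$\sqrt{1-1/\kappa}\le\rho\sum_{l\ge0}\kappa^{-l}=\frac\kappa{\kappa+1}.$$

This is equivalent to $\kappa^2\le\kappa+1$, which is false for $\kappa\ge2$. ∎

For two widths, the equal ratios recommended in [1] are therefore safe for $\kappa\le7.87$ and unsafe for $\kappa\ge7.88$. This holds for every power allocation that protects the LH more than the RH.

## VI. A Worked Example

The mechanism is visible with two devices and two scalar parameters. Let $w_1=w_2=\frac12$, and take the least-squares losses

$$F^1(u,v)=\tfrac12\big[(u+v)^2+u^2\big],\qquad F^2(u,v)=\tfrac12\big[(u+15v)^2+v^2\big].$$

The origin is optimal for both devices at both widths. Consider the limiting channel in which device 1 always delivers both segments and device 2 always delivers only the LH. Without noise, (1) becomes

$$\theta_{t+1}=\theta_t-\eta_t\begin{pmatrix}3/2&4\\1/2&1/2\end{pmatrix}\theta_t.$$

The matrix has eigenvector $(2,-1)$ with eigenvalue $-\frac12$. Starting from this vector, $\theta_{t+1}=(1+\eta_t/2)\theta_t$, which diverges whenever $\sum_t\eta_t=\infty$. If the server discarded the message of device 2, the iteration would be gradient descent on $G^1$ and would converge for a small constant step. The divergence is caused by the additional LH segment that SC delivers.

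## VII. Concluding Remarks

For smooth strongly convex losses and hard-label ST, the $O(1/t)$ convergence of SlimFL extends to unequal distances below the condition number (2) and can fail above it. At or above that value, no server working from segment averages retains a linear speedup in the worst case. The results assume one local step and a reliable downlink. The instances of Theorems 2 and 3 are generally not quadratic, so narrower loss classes may have larger thresholds. Soft-label distillation and multiple local steps are outside the scope of this analysis.

## References

[1] W. J. Yun, Y. Kwak, H. Baek, S. Jung, M. Ji, M. Bennis, J. Park, and J. Kim, "SlimFL: Federated learning with superposition coding over slimmable neural networks," arXiv:2203.14094, 2022.

[2] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," in *Proc. ICLR*, 2021.

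[3] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023.

[4] N. Lang, A. Cohen, and N. Shlezinger, "Stragglers-aware low-latency synchronous federated learning via layer-wise model updates," arXiv:2403.18375, 2024.

[5] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *Proc. ICLR*, 2024.

[6] M. Xiang *et al.*, "Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics," arXiv:2404.10091, 2024.

[7] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973, 2021.

[8] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," arXiv:2606.28123, 2026.

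[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[10] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[11] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[12] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," *J. Differential Geom.*, vol. 8, 1973.

[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proofs of the Lemmas

### A. Proof of Lemma 1

(a) By C-S, $\|[z]_j\|^2\le C_j\sum_c\pi_c\|[y_c]_j\|^2$. Multiply by $V_j$, sum over $j$, and use

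$$\sum_c\pi_c\|y_c\|^2\le\sum_c\pi_c\|\Xi_ix\|^2=\|x\|_V^2.$$

(b) On the simplex, $V_1=1$ and $C_1$ tends to infinity at the boundary. A positive minimizer $\pi$ therefore exists. Each $V_jC_j$ is invariant under scaling of $\pi$, so this point also minimizes $\max_jV_jC_j$ over the open positive orthant.

At such a minimizer, zero lies in the convex hull of the gradients of the active functions. Otherwise, a separating direction would decrease all of them. Hence there are $\lambda_j\ge0$, not all zero and supported on $\{j:V_jC_j=\Gamma^2\}$, such that for every $c=(i,k)$,

$$\sum_{j\le i}\lambda_jC_j=\sum_j\lambda_jV_j\frac{b_{jc}^2}{\pi_c^2}.\tag{8}$$

Set $x_j=\sqrt{\lambda_jC_j}$ and $[y_c]_j=x_jV_jb_{jc}/(\Gamma\pi_c)$. The left side of (8) is $\|\Xi_ix\|^2$. Since $V_jC_j=\Gamma^2$ wherever $x_j>0$, the right side is $\|y_c\|^2$. For the same reason, $z_j=x_jV_jC_j/\Gamma=\Gamma x_j$. Finally, divide all the vectors by $\|x\|$.

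(c) Monotonicity and homogeneity follow from the definition. If $b^{(n)}\to b$, then for each $\varepsilon>0$ we eventually have $b^{(n)}\ge(1-\varepsilon)b$ entrywise. This gives lower semicontinuity. When devices are merged, add their entries of $\pi$ as well. Then $V_j$ is unchanged, and $C_j$ does not increase by C-S.

(d) By C-S, $V_jC_j\ge(\sum_cb_{jc})^2=1$, with equality only if $b_j=\pi(\cdot\mid i\ge j)$. If $\Gamma=1$, equality holds for every $j$ at the minimizer from (b). Every row of $(a_{jk})$ is then the law of $k$ under $\pi$ given $i=S$. Conversely, if the rows coincide, $\pi_{(i,k)}=w_ia_{1k}$ gives $\Gamma=1$. ∎

### B. Proof of Lemma 2

We use the following theorem of Wells [12]. Let values $\varphi$ and vectors $g$ be prescribed on a closed subset of Euclidean space. Suppose that all $x,y$ in the subset satisfy

$$\varphi(y)\le\varphi(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac14\|x-y\|^2-\tfrac14\|g(x)-g(y)\|^2.\tag{9}$$

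Then $\varphi$ extends to the whole space with a 1-Lipschitz gradient that equals $g$ on the subset.

Fix $k$. The points $\Xi_i\theta^*$ are at least $8R$ apart. For each $i$ with $w_i>0$ and all $\|e\|\le R$, prescribe

$$\varphi(\Xi_i\theta^*+e)=\tfrac12e^{\mathsf T}A_{(i,k)}e,\qquad g(\Xi_i\theta^*+e)=A_{(i,k)}e.$$

Within one ball, $\varphi(y)-\varphi(x)$ equals the inner-product term of (9), and $\|g(x)-g(y)\|\le\|x-y\|$. So (9) holds there. Points in different balls are at distance $D\ge6R$, while $|\varphi|\le R^2/2$ and $\|g\|\le R$. For such points, (9) follows from $2R^2+RD\le D^2/4$.

Let $\varphi^k$ be the extension, and set

$$F^k(\theta)=\tfrac m2\|\theta-\theta^*\|^2-r\varphi^k(\theta).$$

This loss is $(m-r)$-strongly convex and $(m+r)$-smooth. For $j\le i$ and $\|e\|\le R$, segment $j$ of $\nabla F^k(\Xi_i(\theta^*+e))$ is $me_j-r[A_{(i,k)}\Xi_ie]_j$. Summing with weights $w_i$ gives (4). ∎

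### C. Proof of Lemma 3

Let $p_k$ be the inclusion probabilities and $\nu=\Pr(N>0)$. Then $\nu\ge1-e^{-n}\ge n/(1+n)$.

(a) For $N\ge1$ we have $1/N\le2/(N+1)$. The claim follows from

$$\mathbb E\frac1{N+1}=\int_0^1\prod_k(1-p_ks)\,ds\le\frac{1-e^{-n}}n\le\frac\nu n.$$

(b) Put $\bar v=\sum_kp_kv_k/n$, $Z=\sum_{k\in\mathsf D}(v_k-\bar v)$, and $I=\mathbb E[Z^2/N;\,N>0]$. We have $\mathbb EZ=0$ and $\mathbb EZ^2\le\sum_kp_k(v_k-\bar v)^2\le nM^2$. Also $Z^2/N\le4M^2N$, so $I\le4M^2n$.

The event $N\ge n/2$ contributes at most $2M^2$ to $I$. Its complement has probability at most $4/n$ by Chebyshev's inequality, and so contributes at most $8M^2$. Thus $I\le10M^2$, and $I/\nu\le I+I/n\le14M^2$.

Since $\bar X-\bar v=\mathbb E[Z/N\mid N>0]$, C-S and part (a) give $n(\bar X-\bar v)^2\le28M^2$. On $\{N>0\}$, we have $X=Z/N+(\bar v-\bar X)+\bar X$. Therefore $\mathbb E[NX^2]\le3(10M^2+28M^2+n\bar X^2)$. ∎

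## Appendix B: Proof of Theorem 1

*Rest point.* Under Assumption 1, the map $\theta\mapsto\nabla F^k(\theta)-m\theta$ is $r$-Lipschitz. This is the co-coercivity inequality for $F^k-\frac\mu2\|\cdot\|^2$ after completing the square. For $x=\theta-\theta'$, apply Lemma 1(a) to

$$y_c=\frac1r\big(\nabla F^k(\Xi_i\theta)-\nabla F^k(\Xi_i\theta')-m\Xi_ix\big).$$

By (3) and $\sum_cb_{jc}=1$, we obtain

$$\|f(\theta)-f(\theta')-mx\|_V\le r\Gamma\|x\|_V.$$

Since $r\Gamma<m$, the map $\theta\mapsto\theta-f(\theta)/m$ is a contraction. Thus $f$ has a unique zero $\theta^\circ$, and

$$\langle f(\theta),\theta-\theta^\circ\rangle_V\ge\mu_\Gamma\|\theta-\theta^\circ\|_V^2.\tag{10}$$

A common minimizer is a zero of $f$ by (3). Moreover, C-S gives $\Gamma^2\ge C_1\ge\sum_kw_S^2a_{1k}^2/\pi_{(S,k)}\ge w_S^2/V_S$. Together with $V_S\le V_j\le1$, this proves the bounds on $V_j$.

*Per-round progress.* Condition on the past. Let $e=\theta_t-\theta^\circ$, and write (1) as $\theta_{t+1}=\theta_t-\eta_t\hat f$. Because $U_j\Lambda_j=V_j$,

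$$\mathbb E\|e-\eta_t\hat f\|_U^2=\|e\|_U^2-2\eta_t\langle e,f(\theta_t)\rangle_V+\eta_t^2\,\mathbb E\|\hat f\|_U^2.\tag{11}$$

The noise is uncorrelated with the rest of $\hat f$. By Lemma 3(a), its second moment on segment $j$ is at most $\sigma^2\,\mathbb E\sum_k\hat a_{jk}^2\le2\sigma^2\nu_j/n_j$. In addition, $\|[\nabla G^k(\theta_t)-\nabla G^k(\theta^\circ)]_j\|\le W_jL\|e\|$. Hence

$$\mathbb E\|[\hat f]_j\|^2\le\frac{2\sigma^2\nu_j}{n_j}+2\,\mathbb E\Big\|\sum_k\hat a_{jk}[\nabla G^k(\theta^\circ)]_j\Big\|^2+2\nu_jW_j^2L^2\|e\|^2.$$

Multiplying by $U_j$ and summing over $j$ gives

$$\mathbb E\|\hat f\|_U^2\le B+\frac{2SL^2}{V_S}\|e\|_V^2.$$

The choice of $t_0$ ensures that $2SL^2\eta_t/V_S\le\mu_\Gamma$. Combining (10), (11), and $\|e\|_V^2\ge\Lambda_S\|e\|_U^2$ yields

$$\Delta_{t+1}\le(1-\alpha\eta_t)\Delta_t+\eta_t^2B.$$

*Completing the proof.* Put $s=t+t_0$, and note that $t_0\ge4$. Multiplying the last inequality by $s(s-1)$ gives

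$$s(s-1)\Delta_{t+1}\le(s-1)(s-2)\Delta_t+4B/\alpha^2.$$

Summing over $t=1,\dots,T$, we get

$$(T+t_0)(T+t_0-1)\Delta_{T+1}\le t_0(t_0-1)\Delta_1+4BT/\alpha^2.$$

The stated bound follows from $\frac{t_0-1}{T+t_0-1}\le\frac{t_0}{T+t_0}$ and $T\le T+t_0-1$. ∎

## Appendix C: Proof of Theorem 2

*The instance.* For $\gamma\ge0$, let $b^\gamma_{jc}=b_{jc}/(m+\gamma/\Lambda_j)$. By monotonicity and homogeneity, $\Gamma(b^\gamma)$ is continuous in $\gamma$ and tends to zero as $\gamma\to\infty$. At $\gamma=0$ it equals $\Gamma/m$, which exceeds $1/r$. Choose $\gamma>0$ with $\Gamma(b^\gamma)=1/r$. Lemma 1(b), applied to $b^\gamma$, gives $x,y_c$ with

$$r\sum_cb_{jc}[y_c]_j=(m+\gamma/\Lambda_j)x_j.\tag{12}$$

Since $\|y_c\|=\|\Xi_ix\|$, there is a symmetric orthogonal matrix $A_c$, either a reflection or the identity, with $A_c\Xi_ix=y_c$. Take the losses of Lemma 2 with these matrices and the given $R$.

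Let the sampled loss be $F^k(\theta)+\langle\zeta,\theta\rangle$, with $\zeta$ drawn independently and uniformly from $\{\pm\sigma/\sqrt S\}^S$. Then $[\xi^k_t]_j=W_j\zeta_j$, so Assumption 2 holds.

*An expanding coordinate.* Write $e_t=\theta_t-\theta^*$. By (4), there is a matrix $J$ such that the mean step is $-\eta_tJe_t$ whenever $\|e_t\|\le R$. By (12), $Jx=-\gamma x$. Let $u$ be a real unit left eigenvector of $J$ for $-\gamma$, and set $z_t=u^{\mathsf T}e_t$. Whenever $\|e_t\|\le R$,

$$z_{t+1}=(1+\gamma\eta_t)z_t+\eta_t\varepsilon_t.\tag{13}$$

Given the past $\mathcal F_t$, the variable $\varepsilon_t$ has mean zero and is bounded by a constant $\bar\varepsilon$. The sampling noise is uncorrelated with the fluctuation caused by fading. The conditional variance of $\varepsilon_t$ is therefore at least

$$v_0=\frac{\sigma^2}S\sum_ju_j^2W_j^2\,\mathbb E\sum_k\hat a_{jk}^2>0.$$

When $\|e_t\|>R$, define $\varepsilon_t$ to be $\sqrt{v_0}$ times an independent fair sign. The same mean, size, and variance bounds then hold at all times.

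*Escape.* Let $\mathcal E_s$ be the event that $\|e_t\|\le R$ for all $t\ge s$. For $t\ge s$, put $\Pi_t=\prod_{l=s}^t(1+\gamma\eta_l)$ and $q_t=\eta_t/\Pi_t$, with $\Pi_{s-1}=1$. Since $\gamma q_t=1/\Pi_{t-1}-1/\Pi_t$, the $q_t$ are summable. We may thus define

$$Y=z_s+\sum_{t\ge s}q_t\varepsilon_t,\qquad Q=\sum_{t\ge s}q_t^2\in(0,\infty).$$

On $\mathcal E_s$, (13) shows that the partial sums of $Y$ equal $z_{t+1}/\Pi_t$. These tend to zero because $|z_{t+1}|\le R$ and $\Pi_t\to\infty$. Hence $Y=0$ on $\mathcal E_s$.

Orthogonality of martingale increments gives $\mathbb E[Y^2\mid\mathcal F_s]\ge z_s^2+v_0Q$. Integrating Azuma's inequality gives $\mathbb E[(Y-z_s)^4\mid\mathcal F_s]\le16\bar\varepsilon^4Q^2$. Since $v_0\le\bar\varepsilon^2$,

$$\mathbb E[Y^4\mid\mathcal F_s]\le8z_s^4+128\bar\varepsilon^4Q^2\le\frac{128\bar\varepsilon^4}{v_0^2}(z_s^2+v_0Q)^2.$$

By C-S,

$$\Pr(Y\ne0\mid\mathcal F_s)\ge\frac{\mathbb E[Y^2\mid\mathcal F_s]^2}{\mathbb E[Y^4\mid\mathcal F_s]}\ge\delta:=\frac{v_0^2}{128\bar\varepsilon^4}.$$

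Fix $s_0$. For $s\ge s_0$ we have $\mathcal E_{s_0}\subseteq\mathcal E_s$, so $\Pr(\mathcal E_{s_0}\mid\mathcal F_s)\le1-\delta$. By Lévy's zero–one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E_{s_0}$. Therefore $\Pr(\mathcal E_{s_0})=0$. A union over $s_0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Two instances.* Fix $s>0$. Take $x,y_c$ from Lemma 1(b), and let $h=\min\{1,m/(r\Gamma)\}$. Let $A_c$ be $h$ times a symmetric orthogonal matrix that maps $\Xi_ix$ to $y_c$.

The first instance consists of the losses of Lemma 2 with $R=s$. Its common minimizer is $\theta^*$. Define

$$v^k_j=\frac{[\nabla G^k(\theta^*+sx)]_j}{W_j}=s\Big(mx_j-rh\sum_{i\ge j}\frac{w_i}{W_j}[y_{(i,k)}]_j\Big).$$

Then

$$|v^k_j|\le sL,\qquad\sum_ka_{jk}v^k_j=s(m-rh\Gamma)x_j=s\mu_+x_j.\tag{14}$$

The second instance has losses $F^k(\theta)-\langle v^k,\theta\rangle$, which also satisfy Assumption 1. This change subtracts $W_jv^k_j$ from $[\nabla G^k(\theta)]_j$ at every $\theta$. The common minimizer of the second instance is therefore $\theta^*+sx$.

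If $\kappa\ge\kappa^*$, then $\mu_+=0$. By (14), the averages formed with the constant weights $a_{jk}$ agree for the two instances at every query. This proves the last assertion of the theorem.

*Information per round.* In both instances, add $\langle\zeta,\theta\rangle$ to each sampled loss, with independent $\zeta\sim\mathcal N(0,\frac{\sigma^2}SI)$. Assumption 2 holds.

Condition on the query and the decoding sets. The law of these sets is the same for both instances and does not depend on the past. Let $N_j=|\mathsf D_j|$, and let $X_j$ be the average of $v^k_j$ over $\mathsf D_j$. The nonempty segment averages are independent Gaussians with variances $W_j^2\sigma^2/(SN_j)$. Their means differ by $W_jX_j$ between the two instances.

By Lemma 3(b), (14), and $n_j\le n_1$, one round contributes a Kullback–Leibler divergence of

$$\frac S{2\sigma^2}\sum_j\mathbb E[N_jX_j^2]\le\frac{3Ss^2}{2\sigma^2}\big(38SL^2+n_1\mu_+^2\big).$$

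*Completing the proof.* Choose

$$s^2=\frac{\sigma^2}{3ST\,(38SL^2+n_1\mu_+^2)}.$$

By the chain rule, the divergence between the two transcripts is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The test that selects the minimizer nearer to $\hat\theta$ therefore errs with probability at least $1/4$ on one of the instances. Whenever it errs, $\hat\theta$ is at least $s/2$ from the true minimizer. The mean squared error on that instance is at least $s^2/16$, which is (5). ∎
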